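# THE HAMILTON-JACOBI-BELLMAN EQUATION ALMOST EVERYWHERE: A DIFFERENTIATION THEOREM AND A SMOOTH COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

We ask whether the value function of an optimal control problem with $C^\infty$ dynamics and continuous running cost satisfies its Hamilton-Jacobi-Bellman (HJB) equation at almost every interior point where it is finite, with derivatives taken along the system. Under uniform bounds on the data that allow unbounded controls, we prove that it does if the system is bracket generating or the value function is locally Hölder continuous. For analytic systems the exceptional set has inner measure zero. The target and the terminal cost are arbitrary. We then show that smoothness alone is not sufficient. Using Nikodym sets, we construct a $C^\infty$ system $x'=u_1X_1(x)+u_2X_2(x)$, $|u_i|\le 1$, on $\mathbb R^6$ and a closed target whose minimum time function is continuous and is constant on a set of positive measure outside the target. This viscosity solution of the eikonal equation has bounded weak derivatives along $X_1,X_2$, but it is not an almost everywhere solution.

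2020 Mathematics Subject Classification: 49L20, 49L25, 93B03, 26B05, 28A75.

**1. Introduction.** The purpose of this paper is to find out how much classical information about the HJB equation is contained in the monotonicity of the value function along trajectories.

Mirică [11] showed that, for very general problems, the value function $W$ plus the accumulated cost is nondecreasing along every locally admissible trajectory. By Lebesgue's theorem it is therefore differentiable at almost every time on each trajectory where it is finite [11, Corollary 4.2]. As he points out, this property is not expressed in terms of the data. He also obtained the generalized HJB equation
$$\min\{H(y,DW(y)),\,H^\infty(y,DW(y))\}=0, \tag{1.1}$$
in which the horizon Hamiltonian $H^\infty$ accounts for unbounded controls [11, Corollary 6.3]. That result assumes that $W$ is differentiable at $y$ and that optimal trajectories exist. It leaves open whether the derivatives along individual trajectories come, at almost every point of the state space, from a single covector satisfying (1.1).

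Our first main result, Theorem 4.1, gives a positive answer for smooth systems that are bracket generating, and for all smooth systems when $W$ is locally Hölder continuous. For analytic systems it holds outside a set of inner measure zero. The data must satisfy the uniform bounds of Hypothesis 2.1. We assume neither controllability nor the existence of optimal trajectories, and in the bracket generating and analytic cases nothing is assumed about $W$. The result rests on an extension of Lebesgue's theorem to functions that are monotone along a control system (Theorem 3.1).

Our second and principal result, Theorem 6.1, shows that the answer is negative for general $C^\infty$ systems, even symmetric ones with a continuous minimum time function. A level set of that function can fill all but $\varepsilon$ of a cube disjoint from the target. The volume of the reachable set is then discontinuous in time, and the HJB equation fails at almost every point of that level set.

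The closest earlier positive results are of three kinds.

- Functions monotone with respect to cones with nonempty interior are differentiable almost everywhere (Chabrillac and Crouzeix [5]; Minguzzi [10] for cone fields).
- Lipschitz functions on Carnot groups are differentiable almost everywhere (Pansu [15]). The eikonal equation holds almost everywhere in several classes of Carnot-Carathéodory spaces (Monti and Serra Cassano [12]). Functions of bounded variation on equiregular spaces are approximately differentiable (Don and Vittone [6]).
- Euclidean differentiability of solutions is known under coercivity assumptions [4], or under controllability and geometric assumptions [3].

Our proof of Theorem 3.1 combines the blow-up method of the second group with the comparison between forward and backward cones used in the first.

We know of no earlier example like Theorem 6.1. The sets swept out by one vector field in [2] have a large topological boundary, which is a different phenomenon. The pathological viscosity solutions of Tran and Yu [18] have a nonconvex Hamiltonian. Writing the digits of a coordinate by means of a sequence of smooth bumps goes back to Kupka's counterexample to Sard's theorem, and was carried out for control systems by Lerario, Rizzi, and Tiberio [9]. The new difficulty here is to exclude all competing trajectories, and this is where Nikodym sets enter.

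Section 2 fixes the setting and quotes two known theorems. Sections 3 and 4 contain the positive results. Section 5 gives a finite geometric construction, which Section 6 repeats at infinitely many scales to produce the counterexample.

**2. Preliminary concepts and results.** We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $e^{tX}$ for the flow of a vector field $X$.

Let $Y_0,Y_1\subset\mathbb R^n$ be disjoint sets, $g:Y_1\to\mathbb R$ any function, and $U$ a metric space. Let $f:Y_0\times U\to\mathbb R^n$ and $f_0:Y_0\times U\to\mathbb R$ be Borel maps. Controls belong to a fixed class of measurable maps that contains the constants and is stable under shifts, restrictions, and concatenations. The value function $W:Y_0\to[-\infty,+\infty]$ is
$$W(y):=\inf\Big[g(x(t_1))+\int_0^{t_1}f_0(x(t),u(t))\,dt\Big]. \tag{2.1}$$
The infimum is over the absolutely continuous solutions of $x'=f(x,u)$ with integrable running cost such that $x(0)=y$, $x(t)\in Y_0$ for $t<t_1$, and $x(t_1)\in Y_1$. Concatenation gives the monotonicity property of [11, Theorem 4.1]:
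$$W(x(0))\le W(x(t))+\int_0^t f_0(x,u)\,d\tau \tag{2.2}$$
for every trajectory in $Y_0$ with integrable cost.

**HYPOTHESIS 2.1.** *The set $O\subset Y_0$ is open. There is a Borel function $\rho:U\to[1,\infty)$ such that, on each compact subset of $O$:*

*(i) the fields $X_u:=f(\cdot,u)/\rho(u)$ are $C^\infty$, and their derivatives of each order $k\ge0$ are bounded uniformly in $u$;*

*(ii) the functions $\ell_u:=f_0(\cdot,u)/\rho(u)$ are uniformly bounded and equicontinuous;*

*(iii) $\rho(u)\le C(1+\|f(x,u)\|+|f_0(x,u)|)$ for some constant $C$.*

If $U$ is compact and $f_0$ and all the $x$-derivatives of $f$ are jointly continuous, one takes $\rho=1$. For a smooth control-affine system with cost $\|u\|^2$, one takes $\rho=1+\|u\|^2$.

Let $\hat F(y):=\{(f(y,u),f_0(y,u));\,u\in U\}$. Following [11], put
$$H(y,p):=\inf_{u\in U}[\langle p,f(y,u)\rangle+f_0(y,u)],\qquad H^\infty(y,p):=\inf[\langle p,v\rangle+v^0]. \tag{2.3}$$
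The second infimum is over the unit vectors $(v,v^0)=\lim r_k\hat v_k$ with $r_k\to0_+$ and $\hat v_k\in\overline{\mathrm{co}}\,\hat F(y)$. It equals $+\infty$ if $\hat F(y)$ is bounded.

Let $\mathcal R(y,r)$ be the set of endpoints of the curves $x:[0,r]\to O$ with $x(0)=y$ and $x'=c(t)X_{u(t)}(x)$, where $c,u$ are measurable and $|c|\le1$. These curves may follow the system both forward and backward.

**DEFINITION 2.2.** A function $W$ is *differentiable along the system* at $y$, with derivative $p\in\mathbb R^n$, if $W(y)$ is finite and
$$\sup_{x\in\mathcal R(y,r)}|W(x)-W(y)-\langle p,x-y\rangle|=o(r)\quad\text{as } r\to0_+. \tag{2.4}$$

This determines all the numbers $\langle p,f(y,u)\rangle$, and hence $H(y,p)$ and $H^\infty(y,p)$.

A family of vector fields is *bracket generating* if the Lie algebra it generates has rank $n$ at every point. We use the following theorem of Nagel, Stein, and Wainger [13]; for this formulation see Street [17, Theorems 4.1 and 5.3].

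**THEOREM 2.3.** *Let $(Z_l)$ be a finite list of $C^\infty$ fields spanning $\mathbb R^n$ at each point of a connected open set, with integer degrees $d_l\ge1$. Suppose that each $[Z_i,Z_j]$ is a combination, with smooth coefficients, of the $Z_l$ with $d_l\le d_i+d_j$. Let $B(y,r)$ be the set of points reached from $y$ at time $1$ by $x'=\sum c_l(t)r^{d_l}Z_l(x)$ with $\operatorname{ess\,sup}\|c\|<1$.*

*(i) The sets $B(y,r)$ are the balls of a metric that induces the usual topology, and Lebesgue measure is locally doubling for this metric.*

*(ii) For each $y$ there are a Euclidean ball $\mathbb B$ centered at $0$ and, for small $r$, diffeomorphisms $\Phi_r$ of $\mathbb B$ into $B(y,r)$ with $\Phi_r(0)=y$. Uniformly in $r$, the Jacobian of $\Phi_r$ is comparable to $|B(y,r)|$, the fields $Z_l^r:=\Phi_r^*(r^{d_l}Z_l)$ are bounded in every $C^k(\mathbb B)$, and the largest $n\times n$ minor of $(Z_l^r)_l$ is bounded away from zero in modulus.*

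By (i) and the differentiation theorem for doubling measures, a signed Radon measure $\mu$ whose absolutely continuous part is $h\,dx$ satisfies
$$|\mu-h(y)\,dx|(B(y,r))=o(|B(y,r)|)\quad\text{for almost every }y. \tag{2.5}$$

**THEOREM 2.4** (Krener [8]). *Given a bracket generating family, a point $z$, and $\varepsilon>0$, there are members $Z_1,\dots,Z_n$ of the family such that $(t_1,\dots,t_n)\mapsto e^{t_nZ_n}\cdots e^{t_1Z_1}z$ has a nonsingular differential at some point with all $t_i>0$ and $\sum t_i<\varepsilon$.*

By the inverse function theorem, a fixed open ball is then reached by such arcs even after small perturbations of $z$ and $C^2$-small perturbations of the fields.

Finally, let $V$ be bounded and measurable, and suppose that its distributional derivative $XV$ is a measure. If $D$ is open and $e^{\tau X}D\subset D'$ for $0\le\tau\le t\le1$, then
$$\int_D|V\circ e^{tX}-V|\,dx\le Ct\,|XV|(D'), \tag{2.6}$$
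where $C$ depends only on a bound for $\operatorname{div}X$. To see this, differentiate $\int(V\circ e^{\tau X})\varphi\,dx$ in $\tau$ for $\varphi\in C_c^\infty(D)$ with $|\varphi|\le1$.

**3. Differentiability of monotone functions.** In this section $W$ need not be a value function, and it is not assumed to be measurable.

**THEOREM 3.1.** *Let the fields $X_u$ satisfy Hypothesis 2.1(i), and let $W:O\to[-\infty,+\infty]$. Suppose that for each compact $K\subset O$ there is $L$ such that*
$$W(e^{tX_u}x)\ge W(x)-Lt \tag{3.1}$$
*whenever $u\in U$, $t\ge0$, and the arc stays in $K$. Assume one of the following:*

*(a) the family $(X_u)$ is bracket generating on $O$;*

*(b) $W$ is finite and locally Hölder continuous.*

*Then $W$ is continuous almost everywhere, and it is differentiable along the system at almost every point where it is finite.*

**PROOF.** *Step 1: reduction to finitely many fields.* The statement is local, so we replace $O$ by a small ball with compact closure in it. The truncations $\max(-k,\min(k,W))$, $k\in\mathbb N$, satisfy the same hypotheses, and it suffices to treat each of them. Thus we assume that $W$ is bounded.

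Choose an integer $d\ge2$ and a finite nonempty set $U_0\subset U$ as follows. In case (a), the brackets of length less than $d$ of the fields $X_u$, $u\in U_0$, span $\mathbb R^n$ on $\overline O$. In case (b), $\alpha d>1$, where $\alpha$ is the Hölder exponent. Let $U_1\supset U_0$ be a countable set whose fields are dense in the whole family for the $C^d(\overline O)$ norm.

For a finite set $J$ with $U_0\subset J\subset U_1$, form the list of all iterated brackets of length at most $d$ of the fields $X_i$, $i\in J$, with degree equal to length. Add the coordinate fields $\partial_1,\dots,\partial_n$ with degree $d$. Theorem 2.3 applies to this list. Denote its balls by $B_J(y,r)$.

The space of $d$-jets at a point $y$ is finite-dimensional. Hence, for some $J$, the jets at $y$ of the $X_i$, $i\in J$, span those of all the $X_u$. Then
$$X_u(x)=\sum_{i\in J}c_i(u)X_i(x)+O(\|x-y\|^{d+1})$$
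uniformly in $u$, with bounded Borel coefficients $c_i$. Consequently $\mathcal R(y,r)\subset B_J(y,Cr)$ for small $r$, with $C$ depending on $y$.

There are only countably many sets $J$. It therefore suffices to fix $J$, write $B=B_J$, and find for almost every $y$ a vector $p$ such that
$$\sup_{x\in B(y,r)}|W(x)-W(y)-\langle p,x-y\rangle|=o(r). \tag{3.2}$$
This also gives continuity at $y$.

*Step 2: the candidate derivative.* The lower semicontinuous envelope $W_*$ of $W$ satisfies (3.1), because flows are local homeomorphisms. Thus $X_iW_*\ge-L$ in distributions, and $X_iW_*$ is a Radon measure. Let $h_i$ be the density of its absolutely continuous part. We claim that for almost every $y$ there is $p$ with
$$\langle p,X_i(y)\rangle=h_i(y)\qquad\text{for all } i\in J. \tag{3.3}$$

Let $I\subset J$, possibly empty, and $j\in J$. On the open set where the $X_i$, $i\in I$, are independent, write $X_j=\sum_{i\in I}c_iX_i+Y$ with $Y$ orthogonal to them. The $c_i$ and $Y$ are smooth. At a density point $y$ of $\{Y=0\}$, both $Y$ and $DY$ vanish. For a test function $\varphi$ and $\varphi_r(x):=\varphi((x-y)/r)$ we then have
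$$\langle YW_*,\varphi_r\rangle=-\int W_*\operatorname{div}(\varphi_rY)\,dx=O(r^{n+1}).$$
Hence $h_j=\sum_{i\in I}c_ih_i$ almost everywhere on $\{Y=0\}$. Choosing at each $y$ a maximal independent set $I$ proves the claim.

Fix a point $y$ where (3.3) holds and where (2.5) holds for all the measures $X_iW_*$. Put $V(x):=W(x)-W(y)-\langle p,x-y\rangle$. Its lower envelope $V_*$ satisfies
$$|X_iV_*|(B(y,r))=o(|B(y,r)|),\qquad i\in J. \tag{3.4}$$

*Step 3: weak limits of the rescaled functions are constant.* On $\mathbb B$ define
$$\theta_r:=\arctan(r^{-1}V\circ\Phi_r),\qquad \underline\theta_r:=\arctan(r^{-1}V_*\circ\Phi_r).$$
Then $\underline\theta_r$ is the lower envelope of $\theta_r$, and $\theta_r(0)=0$. From any sequence $r\to0$ we can extract a subsequence along which $Z_l^r\to Z_l^0$ in $C^\infty_{\rm loc}(\mathbb B)$ and $\underline\theta_r\to\theta$ weakly* in $L^\infty(\mathbb B)$. The fields $Z_l^0$ span $\mathbb R^n$ everywhere.

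Call the fields $X_i$, $i\in J$, *active*. In case (b), call the fields $\partial_k$ active as well. The limits of the active fields are bracket generating. Indeed, brackets commute with pullbacks and smooth limits. Moreover, in case (a) the pullback of $r^d\partial_k$ tends to zero, since $\partial_k$ is a combination of fields of degree less than $d$ with bounded coefficients.

For every active $Z$, every open $D$ with compact closure in $\mathbb B$, and all small $t\ge0$, we have
$$\int_D|\underline\theta_r\circ e^{tZ^r}-\underline\theta_r|\,dz\to0, \tag{3.5}$$
$$\theta_r\circ e^{tZ^r}\ge\theta_r-L't-o(1)\quad\text{on }D. \tag{3.6}$$
Here $L'$ is a constant and the term $o(1)$ is uniform. For $Z=X_i$, (3.5) follows from (2.6), (3.4), and the Jacobian estimate, while (3.6) follows from (3.1). For $Z=\partial_k$ in case (b), the difference $\theta_r\circ e^{tZ^r}-\theta_r$ is uniformly $O(r^{\alpha d-1})$, which gives both relations.

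By (3.5), $\theta$ is locally invariant under the flow of each active limit field. It is therefore annihilated, as a distribution, by these fields and all their brackets. Hence $\theta$ is a constant $c$.

*Step 4: the convergence is uniform.* Along the same subsequence, let $z_r\to z\in\mathbb B$, and let $\varepsilon>0$ be small. By Theorem 2.4 there is an open ball $D^+\subset\mathbb B$ all of whose points are reached from $z_r$, for small $r$, by $n$ forward arcs of active fields $Z^r$ of total duration less than $\varepsilon$. By (3.6),
$$\theta_r(z_r)\le\theta_r(\zeta)+L'\varepsilon+o(1)\qquad\text{for all }\zeta\in D^+.$$
Since $D^+$ is open, we may replace $\theta_r(\zeta)$ by $\underline\theta_r(\zeta)$. Averaging over $D^+$ gives $\limsup\theta_r(z_r)\le c+L'\varepsilon$.

Theorem 2.4 for the opposite fields gives a ball $D^-$ from which $z_r$ is reached in the same way. On $D^-$ we have $\theta_r(z_r)\ge\underline\theta_r(\zeta)-L'\varepsilon-o(1)$, so $\liminf\theta_r(z_r)\ge c-L'\varepsilon$. Thus $\theta_r(z_r)\to c$. Taking $z_r=0$ shows that $c=0$.

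The initial sequence was arbitrary, so $\theta_r\to0$ uniformly on $\frac12\mathbb B$ as $r\to0$. Since the fields $Z_l^r$ are uniformly bounded, $\Phi_r(\frac12\mathbb B)$ contains $B(y,c_0r)$ for some fixed $c_0>0$. This proves (3.2). □

**4. The generalized HJB equation.** We return to the value function (2.1). Let $O_{\rm reg}$ be the set of points of $O$ near which the Lie algebra generated by the $X_u$ has constant rank. It is open and dense in $O$, since the rank is lower semicontinuous and takes finitely many values.

**THEOREM 4.1.** *Assume Hypothesis 2.1. Let $\mathcal E$ be the set of points of $O$ where $W$ is finite but not differentiable along the system.*

*(i) If $W$ is differentiable along the system at $y\in O$, with derivative $p$, then*
$$\min\{H(y,p),H^\infty(y,p)\}=0. \tag{4.1}$$

*(ii) If the system is bracket generating on $O$, or if $W$ is finite and locally Hölder continuous on $O$, then $|\mathcal E|=0$.*

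*(iii) In all cases $\mathcal E\cap O_{\rm reg}$ has inner measure zero. If the fields $f(\cdot,u)$ are real analytic on $O$, then $\mathcal E$ has inner measure zero.*

**PROOF.** (i) Put $a(u):=\langle p,X_u(y)\rangle+\ell_u(y)$. Applying (2.2) to constant controls gives $a\ge0$.

For small $r$, take an admissible pair starting at $y$ with cost at most $W(y)+r^2$. Its trajectory ends outside $O$, so it leaves a fixed ball around $y$. Before it does so, there is a time $t$ with $\int_0^t\rho(u)\,d\tau=r$. Reparametrization shows that $x(t)\in\mathcal R(y,r)$. The remaining part of the pair is admissible for $x(t)$, and therefore
$$W(x(t))+\int_0^tf_0(x,u)\,d\tau\le W(y)+r^2.$$
By (2.4) and Hypothesis 2.1(i),(ii), this gives $\int_0^t\rho(u)a(u)\,d\tau\le o(r)$. Hence $\inf a=0$.

Since $a\ge0$, both $H(y,p)$ and $H^\infty(y,p)$ are nonnegative. Take $u_k$ with $a(u_k)\to0$, and put $\hat v_k:=(f(y,u_k),f_0(y,u_k))$. If $(\hat v_k)$ has a bounded subsequence, then $\rho(u_k)$ is bounded along it by Hypothesis 2.1(iii), and $H(y,p)=0$. Otherwise $\rho(u_k)=O(\|\hat v_k\|)$, and any limit point of $\hat v_k/\|\hat v_k\|$ shows that $H^\infty(y,p)=0$.

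(ii) Inequality (2.2) and the boundedness of the $\ell_u$ give (3.1). Apply Theorem 3.1.

(iii) Cover $O_{\rm reg}$ by countably many Frobenius charts for the distribution spanned by the Lie algebra. On each plaque the fields are bracket generating. For small $r$, the set $\mathcal R(y,r)$ lies in the plaque of $y$, and Definition 2.2 is invariant under changes of coordinates. By Theorem 3.1, $\mathcal E$ meets every plaque in a null subset of that plaque. (A zero-dimensional plaque does not meet $\mathcal E$.) By Fubini's theorem every measurable subset of $\mathcal E\cap O_{\rm reg}$ is null.

In the analytic case, on each component of $O$ the rank is maximal outside the zero set of a nonzero analytic minor. Thus $|O\setminus O_{\rm reg}|=0$. □

Inner measure appears in (iii) because $W$ need not be measurable when $g$ and $Y_1$ are arbitrary.

**COROLLARY 4.2.** *Consider a minimum time problem, $f_0=1$ and $g=0$, that satisfies Hypothesis 2.1 with $\rho=1$. Suppose that one of the conditions in Theorem 4.1(ii) holds, or that the fields are analytic and $W$ is measurable. Then $|O\cap W^{-1}(S)|=0$ for every null set $S\subset\mathbb R$. In particular, for every compact $K\subset O$, the function $c\mapsto|\{y\in K;\,W(y)\le c\}|$ is absolutely continuous.*

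**PROOF.** We may assume that $S$ is Borel. In the analytic case, Fubini's theorem reduces the claim to the plaques used above. We may thus assume, by Theorem 3.1, that $W$ is measurable and has a derivative $p(y)$ at almost every point of $W^{-1}(S)$.

The derivative of a real function of one variable vanishes almost everywhere on any set where the function is differentiable and whose image is null [16]. Apply this along the integral curves of $X_u$, and use Fubini's theorem in flow boxes. It follows that $\langle p(y),X_u(y)\rangle=0$ almost everywhere on $W^{-1}(S)$. Using a countable dense subfamily of the fields, we get $H(y,p(y))=1$ almost everywhere on this set. Since $H^\infty=+\infty$, equation (4.1) forces the set to be null. □

**5. An auxiliary construction based on Nikodym sets.** We first describe the role of this section.

In the counterexample, trajectories travel along an axis through infinitely many gates. Each gate allows one digit of a further variable to be reset. A trajectory that starts farther back passes more gates, and the target is placed so that this advantage exactly compensates for the longer distance. However, the displacements available at a gate form a connected set, and an intermediate displacement could reset all the finer digits at once. Smoothness permits only a very small time penalty for such a move. We will arrange that these moves produce a displacement in two additional variables which cannot be undone.

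Throughout this section, $N\in\mathbb N$, $\Lambda\ge1$, and $\varepsilon\in(0,1)$ are fixed. The *density* of a $\mathbb Z^k$-periodic set is the measure of its part in $[0,1]^k$.

Nikodym [14] constructed a set $\mathcal N\subset[0,1]^2$ of measure $1$ such that each $w\in\mathcal N$ lies on a line meeting $\mathcal N$ only at $w$. We need the following finite version.

**LEMMA 5.1.** *There are a closed $\mathbb Z^2$-periodic set $P$ of density greater than $1-\varepsilon$, unit vectors $v_1,\dots,v_M$, a Borel map $e:P\to\{1,\dots,M\}$, and positive numbers $\delta_1,\dots,\delta_{N+1}$ with $\delta_{i+1}\le\delta_i/2$, such that*
$$\operatorname{dist}(w-cv_{e(w)},P)\ge4\delta_{i+1}\qquad\text{for } w\in P,\ 1\le i\le N,\ \delta_i\le c\le2\delta_1. \tag{5.1}$$

**PROOF.** Take a compact set $P_0\subset\mathcal N\cap(0,1)^2$ with $|P_0|>1-\varepsilon$, and put $\tilde P:=P_0+\mathbb Z^2$. Let $2\delta_1$ be less than the distance from $P_0$ to the boundary of the square. For each $w\in P_0$ choose a unit vector $v(w)$ such that $w-cv(w)\notin\tilde P$ for $0<c\le2\delta_1$.

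Suppose that $\delta_i$ and a set $P_{i-1}\subset P_0$ of outer measure greater than $1-\varepsilon$ have been chosen. For each $w\in P_{i-1}$, the compact segment $\{w-cv(w);\,\delta_i\le c\le2\delta_1\}$ has positive distance from $\tilde P$. Outer measure is continuous along increasing sequences of sets. So, for some $\delta_{i+1}\le\delta_i/2$, the set $P_i\subset P_{i-1}$ where this distance is at least $5\delta_{i+1}$ has outer measure greater than $1-\varepsilon$.

Let $v_1,\dots,v_M$ be $\delta_{N+1}$-dense in the unit circle. Let $P'$ be the set of $w\in P_0$ for which some $v_e$ satisfies all the inequalities (5.1) with $\tilde P$ in place of $P$. This set is compact and contains $P_N$. Take $P:=P'+\mathbb Z^2$, and let $e(w)$ be the least such index. □

Write points of $\mathbb R^4$ as $z=(w,\xi)\in\mathbb R^2\times\mathbb R^2$. For an integer $q\ge2$ put
$$Q:=\{\zeta\in\mathbb R;\ \operatorname{dist}(q^{\nu-1}\zeta,\mathbb Z)\ge(2N+2)\Lambda/q\ \text{ for }1\le\nu\le NM\},\qquad \Pi:=P\times Q^2. \tag{5.2}$$
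Fix $q$ so large that $\Pi$ has density greater than $1-\varepsilon$, and put $\eta:=\min\{\delta_{N+1},q^{-NM}\}$.

Let $D_\nu:=q^{-\nu}\{0,\dots,q-1\}^2$. Let $\Gamma_\nu$ be the grid of horizontal and vertical segments joining neighboring points of $D_\nu$. For $1\le i\le N$, $1\le e\le M$, and $\nu=\nu(i,e):=(i-1)M+e$, define
$$K_{i,e}:=\big([0,\delta_i]v_e\times D_\nu\big)\cup\big(\{\delta_iv_e\}\times\Gamma_\nu\big),\qquad K_i:=\bigcup_eK_{i,e}. \tag{5.3}$$
The set $K_{i,e}$ has the shape of a table. We call $\{\delta_iv_e\}\times\Gamma_\nu$ its *top*. For $\zeta\in D_\nu$, we call the segment $[0,\delta_i]v_e\times\{\zeta\}$ a *leg* and the point $(0,\zeta)$ a *foot*. All the tables share the foot $0$, so $K_i$ is connected.

For $z=(w,\xi)\in\Pi$ and $\nu=\nu(i,e(w))$, let $k_i(z)=(0,\zeta)$ be the unique foot of $K_{i,e(w)}$ for which both coordinates of $q^{\nu-1}(\xi+\zeta)$ have fractional part in $[0,1/q)$. Adding $k_i(z)$ thus resets the $\nu$th digit of both coordinates of $\xi$. The maps $k_i$ are Borel.

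**LEMMA 5.2.** *Let $z,\bar z\in\Pi$, $1\le i_0\le N$, and $d_{i_0},\dots,d_N\in\mathbb R^4$. Put*
$$\omega:=z+\sum_{i\ge i_0}d_i-\bar z-\sum_{i\ge i_0}k_i(\bar z).$$

*(i) If $d_i\in K_i$ for all $i\ge i_0$ and $\operatorname{dist}(\omega,\mathbb Z^4)\le\eta$, then no $d_i$ lies on a top of $K_i$.*

*(ii) If $d_{i_0}=0$ and $d_i\in\Lambda\operatorname{co}(K_i\cup-K_i)$ for $i>i_0$, then the $\xi$-component of $\omega$ is at distance greater than $\eta$ from $\mathbb Z^2$.*

**PROOF.** Write $z=(w,\xi)$, $\bar z=(\bar w,\bar\xi)$, and $e:=e(\bar w)$. Assume that the $\xi$-component of $\omega$ is within $\eta$ of $\mathbb Z^2$.

Fix $i\ge i_0$ and put $\nu:=\nu(i,e)$. Call a number $\zeta$ *negligible* if $\operatorname{dist}(q^{\nu-1}\zeta,\mathbb Z)\le\Lambda/q$. The following numbers are negligible:

- the $\xi$-coordinates of $\omega$ and of $\bar z+k_i(\bar z)$;
- the elements of $q^{-\nu'}\{0,\dots,q-1\}$ for $\nu'\ne\nu$, and in particular the $\xi$-coordinates of $k_l(\bar z)$ for $l\ne i$;
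- the $\xi$-coordinates of points of $\Lambda\operatorname{co}(K_l\cup-K_l)$ for $l>i$, since their modulus is at most $\Lambda q^{-\nu}$.

By (5.2), a coordinate of $\xi$ cannot be a signed sum of at most $2N+1$ negligible numbers. Solving the definition of $\omega$ for $\xi$, we obtain the following statement.

(∗) *If all the $\xi$-coordinates of the $d_l$ with $l\ne i$ are negligible, then neither $\xi$-coordinate of $d_i$ is negligible.*

Under the hypotheses of (ii), statement (∗) with $i=i_0$ contradicts $d_{i_0}=0$. This proves (ii).

For (i), we show by induction on $i\ge i_0$ that $d_i$ lies on a leg of $K_{i,e}$ and on no top. Suppose that this holds for the indices less than $i$. Then (∗) applies. Every point of $K_{i,e'}$ with $e'\ne e$ has at least one negligible $\xi$-coordinate. Hence $d_i$ belongs to $K_{i,e}$ and to no other table of $K_i$.

Suppose that $d_i$ lies on the top of $K_{i,e}$. The $w$-component of $\sum_{l\le i}d_l$ is then $cv_e$ with $\delta_i\le c\le2\delta_1$. That of $\sum_{l>i}d_l$ has norm at most $2\delta_{i+1}$. Feet have zero $w$-component and $w+\mathbb Z^2\subset P$, so
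$$\operatorname{dist}(\bar w-cv_e,P)\le2\delta_{i+1}+\eta\le3\delta_{i+1}.$$
This contradicts (5.1) and completes the induction. □

**LEMMA 5.3.** *There are smooth $1$-periodic maps $\psi_i:\mathbb R\to K_i$ and $\chi_i:\mathbb R\to[0,1]$ such that, for all sufficiently small $\theta>0$:*

*(a) $\psi_i=0$ and $\chi_i=0$ within distance $\theta$ of $[\varepsilon/N,1]+\mathbb Z$;*

*(b) for every foot $k$ of $K_i$ there is a number $m_k$ such that $\psi_i=k$ and $\chi_i=0$ on $[m_k-\theta,m_k+\theta]$;*

*(c) on each interval of length at most $\theta$, either $\chi_i\equiv1$ or $\psi_i$ is constant and equal to a foot;*

*(d) on each interval of length at most $\theta$, $\psi_i$ stays in one leg or in one top.*

**PROOF.** Choose a closed walk from $0$, along whole legs and grid segments, that visits every foot. Let $\psi_i$ traverse it smoothly during $[\varepsilon/(3N),2\varepsilon/(3N)]$, resting for a positive time after each segment. For the remainder of the period let $\psi_i$ rest at $0$.

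Let $8\theta_0$ be less than $\varepsilon/(3N)$ and less than the length of every rest. Let $\chi_i$ vanish on the rests at feet shortened by $2\theta_0$ at both ends, and equal $1$ outside these rests shortened by $\theta_0$. Then (a)–(c) hold for $\theta\le\theta_0$. An interval of length at most $\theta_0$ meets at most one phase of motion, which gives (d). □

**6. A minimum time function with a level set of positive measure.** We write points of $\mathbb R^6$ as $x=(s,m,z)\in\mathbb R\times\mathbb R\times\mathbb R^4$.

**THEOREM 6.1.** *For every $\varepsilon\in(0,1)$ there exist $C^\infty$ vector fields $X_1,X_2$ on $\mathbb R^6$, bounded together with all their derivatives, a uniformly continuous function $G:\mathbb R^4\to[2,3]$, and a compact set $A\subset[0,1]^6$ with $|A|>1-\varepsilon$, having the following property.*

*Let $U$ be any compact set with $\{1\}\times[0,1]\subset U\subset[-1,1]^2$. Let $T$ be the minimum time needed to reach the target $\{s\ge G(z)\}$ by the system*
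$$x'=u_1X_1(x)+u_2X_2(x),\qquad u\in U. \tag{6.1}$$
*Then $T$ is finite and continuous on $\mathbb R^6$, and $T=2$ on $A$.*

We first construct the fields and prove two lemmas. The system has the form
$$s'=\frac{u_1}{1+h(s,m)},\qquad m'=a(s)\,u_2,\qquad z'=\phi(s,m)\,s', \tag{6.2}$$
where
$$a=\sum_\gamma\mu_\gamma a_\gamma(s),\qquad \phi=\sum_\gamma\lambda_jb_\gamma(s)\,\psi_\gamma\!\Big(\frac m{\mu_\gamma}\Big),\qquad h=\sum_\gamma\kappa_jb_\gamma(s)\,\chi_\gamma\!\Big(\frac m{\mu_\gamma}\Big). \tag{6.3}$$
The sums run over *gates* $\gamma=(j,i)$, where $j\ge1$ is the *level* and $1\le i\le N_j$. Gates are ordered lexicographically. At each gate the variable $m$ can be set on an interval $E_\gamma$ of the $s$-axis. It is then read on a later interval $R_\gamma$, where it determines a displacement of $z$ and a delay.

Put $\varepsilon_j:=2^{-j-3}\varepsilon$. Suppose that the levels below $j$ have been constructed, and let $Z_{j-1}$ be the union of their intervals $E_\gamma$ and $R_\gamma$, with $Z_0=\emptyset$. Level $j$ is constructed in three steps.

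*Positions.* Choose $0<\sigma_j<2^{-j-4}$ so small that the $21\sigma_j$-neighborhood of $Z_{j-1}$ exceeds $Z_{j-1}$ in measure by less than $\varepsilon_j$, and
$$4\sigma_j\le\kappa_{j-1}\qquad\text{if }j\ge2. \tag{6.4}$$
Let $\alpha_{j,1}<\dots<\alpha_{j,N_j}$ be the points of $\sigma_j\mathbb Z\cap[0,1+\sigma_j]$ at distance at least $20\sigma_j$ from $Z_{j-1}$. Choose $0<\tau_j<\sigma_j/2$ with $2N_j\tau_j<\varepsilon_j$. For $\gamma=(j,i)$ put
$$E_\gamma:=[\alpha_\gamma,\alpha_\gamma+\tau_j],\qquad R_\gamma:=E_\gamma+\tfrac92\sigma_j,\qquad J_\gamma:=(\alpha_\gamma+\tau_j,\ \alpha_\gamma+20\sigma_j).$$
The intervals $E_\gamma,R_\gamma$ of all levels are pairwise disjoint and lie in $[0,3/2]$. Moreover,
$$R_\gamma\subset(\alpha_\gamma+4\sigma_j,\alpha_\gamma+5\sigma_j),\qquad J_\gamma\cap E_{\gamma'}=\emptyset\ \text{ for all }\gamma'\le\gamma. \tag{6.5}$$
Let $a_\gamma,b_\gamma\ge0$ be smooth functions of integral $1$, supported in $E_\gamma$ and $R_\gamma$ respectively. Choose $\Lambda_j\ge1$ so that all these functions of level $j$ are at most $\Lambda_j/2$.

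*Tables.* Apply Section 5 with $(N,\Lambda,\varepsilon)=(N_j,\Lambda_j,\varepsilon_j)$. Denote the resulting objects by $\Pi_j,\eta_j,K_\gamma,k_\gamma,\psi_\gamma,\chi_\gamma$. Fix $\theta_j$ as in Lemma 5.3, so small that
$$\theta_j\max\|\psi_\gamma'\|\le\eta_j/(2N_j)\qquad\text{for all gates }\gamma\text{ of level }j. \tag{6.6}$$

*Scales.* Choose the positive numbers $\mu_{j,1},\dots,\mu_{j,N_j},\lambda_j,\kappa_j$ in this order. The $\mu_\gamma$ and $\lambda_j$ are reciprocals of integers. We require that
$$\lambda_lk\in\lambda_j\mathbb Z^4\qquad\text{for every foot }k\text{ of every level }l<j, \tag{6.7}$$
which is possible because feet have rational coordinates. We take all these numbers so small that level $j$ contributes at most $2^{-j}$ in the $C^j$ norm to each sum in (6.3). We also require that the completed sequences satisfy, for every $\gamma=(j,i)$,
$$\sum_{\gamma'=(l,i')>\gamma}\Lambda_l\mu_{\gamma'}\le\theta_j\mu_\gamma,\qquad \sum_{l>j}\lambda_l\Lambda_l\sum_{i'}\max\|\psi_{l,i'}\|\le\frac{\lambda_j\eta_j}4. \tag{6.8}$$
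For this it suffices to make the $n$th term of each series at most $2^{-n}$ times each of the finitely many right-hand sides already chosen.

The functions $a,\phi,h$ are smooth and bounded with all their derivatives. They vanish for $s\ge3/2$, and $0\le h\le1$. By (6.5) and (6.8), every trajectory with controls in $[-1,1]^2$ and duration at most $2$ has the following property.

(F) *On any time interval during which $s(t)\in J_\gamma$, where $\gamma=(j,i)$, the total variation of $m(t)/\mu_\gamma$ is at most $\theta_j$.*

Let $A_0$ be the set of $(s,m,z)\in[0,1]^6$ such that, for every gate $\gamma=(j,i)$,
$$\operatorname{dist}(s,Z_{j-1})\ge21\sigma_j,\qquad m/\mu_\gamma\in[\varepsilon_j/N_j,1]+\mathbb Z,\qquad z/\lambda_j\in\Pi_j. \tag{6.9}$$
The three conditions remove sets of measure at most $2\sum\varepsilon_j$, $\sum\varepsilon_j$, and $\sum\varepsilon_j$, respectively. Hence $|A_0|\ge1-\varepsilon/2$.

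Let $\bar y=(\bar s,\bar m,\bar z)\in A_0$. Then $\bar s$ lies in none of the intervals $E_\gamma,R_\gamma$. Let $i_j$ be the least index with $\alpha_{j,i_j}>\bar s$. By (6.9) it exists and $\alpha_{j,i_j}\le\bar s+\sigma_j$. Define the Borel map
$$z^*(\bar y):=\bar z+\sum_j\lambda_j\sum_{i\ge i_j}k_{j,i}(\bar z/\lambda_j). \tag{6.10}$$

**LEMMA 6.2.** *Each $\bar y\in A_0$ can be steered in time $2$, by a control with values in $\{1\}\times[0,1]$, to a point with $s=\bar s+2$ and $z=z^*(\bar y)$.*

**PROOF.** For the gates $\gamma=(j,i)$ with $\alpha_\gamma>\bar s$, taken in their order, choose $c_\gamma\in[0,1]$ so that
$$\frac1{\mu_\gamma}\Big(\bar m+\sum_{\gamma'\le\gamma,\ \bar s<\alpha_{\gamma'}\le\alpha_\gamma}c_{\gamma'}\mu_{\gamma'}\Big)\equiv m_k\pmod1,\qquad k:=k_\gamma(\bar z/\lambda_j), \tag{6.11}$$
with $m_k$ as in Lemma 5.3(b). Put $s(t):=\bar s+t$. Let $u_2(t):=c_\gamma$ when $s(t)\in E_\gamma$, and $u_2(t):=0$ otherwise. Let $m(t)$ solve $m'=a(s)u_2$ with $m(0)=\bar m$.

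Suppose that $s(t)\in R_\gamma$ and $\alpha_\gamma>\bar s$. By (6.5), the intervals $E_{\gamma'}$ with $\gamma'\le\gamma$ met so far are exactly those appearing in (6.11), and each has been crossed completely. By (6.8), all other gates change $m/\mu_\gamma$ by at most $\theta_j$. Hence $\psi_\gamma=k$ and $\chi_\gamma=0$ at $m(t)/\mu_\gamma$.

Suppose instead that $s(t)\in R_\gamma$ and $\alpha_\gamma\le\bar s$. Then $[\bar s,s(t)]\subset J_\gamma$. By (F), (6.9), and Lemma 5.3(a), both $\psi_\gamma$ and $\chi_\gamma$ vanish at $m(t)/\mu_\gamma$.

Thus $h=0$ along the curve, which therefore solves (6.2) with $u_1=1$. Integrating $z'$ gives (6.10). □

The next lemma is the main step. It says that no point of $A_0$ can use a head start to get farther with the same final value of $z$.

**LEMMA 6.3.** *Let $\bar y\in A_0$. Consider a trajectory of (6.2) on $[0,t_1]$, $t_1\le2$, with controls in $[-1,1]^2$, that starts at a point $(s_0,m_0,z_0)\in A_0$. If $z(t_1)=z^*(\bar y)$, then $s(t_1)\le\bar s+2$.*

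**PROOF.** Suppose that $s(t_1)>\bar s+2$. Put $\Delta:=s_0-\bar s$, and let $\beta:=\int\max(-s',0)\,dt$ be the total backward motion. Since
$$2\ge\int(1+h)|s'|\,dt=s(t_1)-s_0+2\beta+\int h|s'|\,dt,$$
we have
$$2\beta+\int h|s'|\,dt<\Delta. \tag{6.12}$$
In particular $\Delta>0$, and
$$s(t')>s(t)-\Delta/2\ \text{ for }t\le t',\qquad s(t)>\bar s+\Delta/2\ \text{ for all }t. \tag{6.13}$$
Let $j\ge1$ be the least index with $4\sigma_j<\Delta$. Then $\Delta\le4\sigma_l$ for all $l<j$.

For a gate $\gamma=(l,i)$ put
$$d_\gamma:=\int_0^{t_1}b_\gamma(s)\,\psi_\gamma(m/\mu_\gamma)\,s'\,dt.$$
Since $\int b_\gamma|s'|\,dt\le\Lambda_l$, we have $d_\gamma\in\Lambda_l\operatorname{co}(K_\gamma\cup-K_\gamma)$. The hypothesis $z(t_1)=z^*(\bar y)$ reads
$$z_0+\sum_l\lambda_l\sum_id_{l,i}=\bar z+\sum_l\lambda_l\sum_{i\ge i_l}k_{l,i}(\bar z/\lambda_l), \tag{6.14}$$
where the indices $i_l$ are those of $\bar y$.

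We use two observations. First, by (6.5) and (6.13), $s(t)<\alpha_\gamma+5\sigma_l+\Delta/2$ up to the last visit of $s$ to $R_\gamma$. Second, $d_\gamma=0$ if $s$ never visits $R_\gamma$, or if it stays in $J_\gamma$ from time $0$ to its last visit. The latter follows from (F), (6.9), and Lemma 5.3(a).

*Step 1: $d_{l,i}=0$ if $l<j$ and $i<i_l$, and also if $l=j$ and $i\le i_j$.* In the first case $\alpha_\gamma+\tau_l<\bar s$. In the second, $\alpha_\gamma+\tau_j<\bar s+2\sigma_j<\bar s+\Delta/2$. So in both cases $s(t)$ stays to the right of $E_\gamma$, by (6.13).

In both cases we also have $\alpha_\gamma\le\bar s+\sigma_l$. If $R_\gamma$ is visited, then $\bar s+\Delta/2<\alpha_\gamma+5\sigma_l$, so $\Delta/2<6\sigma_l$. Hence $s(t)<\alpha_\gamma+11\sigma_l$ up to the last visit. Thus $s$ stays in $J_\gamma$ until then, and $d_\gamma=0$.

*Step 2: for levels $l<j$, the vector $d_\gamma$ is close to a point $\hat d_\gamma$ of $K_\gamma$.* If $d_\gamma=0$, put $\hat d_\gamma:=0$. Suppose that $d_\gamma\ne0$, and let $t_-$ and $t_+$ be the times of the first and last visits to $R_\gamma$.

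Recall that $\Delta/2\le2\sigma_l$ and $s_0\notin R_\gamma$. If $s_0$ were to the right of $R_\gamma$, then $s(t)$ would lie in $(\alpha_\gamma+2\sigma_l,\alpha_\gamma+7\sigma_l)\subset J_\gamma$ for all $t\le t_+$, giving $d_\gamma=0$. Hence $s_0$ is to the left of $R_\gamma$. Since $s(t_1)>2$, the points $s(t_-)$ and $s(t_+)$ are the left and right endpoints of $R_\gamma$.

On $[t_-,t_+]$ we again have $s(t)\in(\alpha_\gamma+2\sigma_l,\alpha_\gamma+7\sigma_l)$. By (F), the range $I_\gamma$ of $m/\mu_\gamma$ on $[t_-,t_+]$ has length at most $\theta_l$. Put $B_\gamma(s):=\int_{-\infty}^sb_\gamma$ and $\hat d_\gamma:=\psi_\gamma(m(t_+)/\mu_\gamma)$. Integration by parts gives
$$d_\gamma=\hat d_\gamma-\int_{t_-}^{t_+}B_\gamma(s)\,\psi_\gamma'\!\Big(\frac m{\mu_\gamma}\Big)\frac{m'}{\mu_\gamma}\,dt. \tag{6.15}$$
By (F) and (6.6), $\|d_\gamma-\hat d_\gamma\|\le\eta_l/(2N_l)$. Moreover, $d_\gamma$ and $\hat d_\gamma$ agree exactly in each coordinate in which $\psi_\gamma$ is constant on $I_\gamma$.

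*Step 3: for levels $l\le j-2$, every $d_\gamma$ is a foot.* This is clear if $d_\gamma=0$. Otherwise, suppose that $\chi_\gamma\equiv1$ on $I_\gamma$. Then, by (6.4),
$$\int h|s'|\,dt\ge\kappa_l\ge4\sigma_{l+1}\ge\Delta,$$
contrary to (6.12). By Lemma 5.3(c), $\psi_\gamma$ is therefore constant on $I_\gamma$ and equal to a foot. By (6.15), $d_\gamma$ is that foot.

*Step 4: if $j\ge2$, the $\xi$-component of every $d_\gamma$ of level $l=j-1$ is that of a foot.* Divide (6.14) by $\lambda_l$. By Step 3 and (6.7), the lower levels contribute integer vectors. By (6.8), the higher levels contribute at most $\eta_l/4$ on each side. At level $l$, the terms with $i<i_l$ vanish by Step 1. Replacing the other $d_{l,i}$ by $\hat d_{l,i}$ causes a total error of at most $\eta_l/2$.

Lemma 5.2(i) now applies to $z_0/\lambda_l,\bar z/\lambda_l\in\Pi_l$ with $i_0=i_l$. It shows that no $\hat d_{l,i}$ lies on a top. If $d_\gamma\ne0$, then Lemma 5.3(d) shows that $\psi_\gamma(I_\gamma)$ lies in a single leg. The $\xi$-component is constant on a leg, so the claim follows from (6.15).

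*Step 5: the contradiction.* Divide the $\xi$-component of (6.14) by $\lambda_j$. By Steps 3 and 4 and by (6.7), the levels below $j$ contribute vectors in $\mathbb Z^2$. The levels above $j$ contribute at most $\eta_j/2$ in total. By Step 1, $d_{j,i}=0$ for $i\le i_j$. This contradicts Lemma 5.2(ii) with $i_0=i_j$. □

**PROOF OF THEOREM 6.1.** By Lusin's theorem there is a compact set $A\subset A_0$ with $|A|>1-\varepsilon$ on which $z^*$ is continuous. Let $\mathcal K$ be the set of points reached from $A$ in time at most $2$ with controls in $[-1,1]^2$. It is compact, since the fields are bounded and smooth and the velocity sets are compact and convex. Define
$$G_-(z):=\max\big(\{2\}\cup\{s;\ (s,m,z)\in\mathcal K\text{ for some }m\}\big),$$
$$G_+(z):=\min\big(\{3\}\cup\{\bar s+2;\ \bar y\in A,\ z^*(\bar y)=z\}\big).$$
By compactness, $G_-$ is upper semicontinuous and $G_+$ is lower semicontinuous. Both take values in $[2,3]$, since $|s'|\le1$. Lemma 6.3 gives $G_-\le G_+$.

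Hahn's insertion theorem [7] provides a continuous function between any such pair, so there is a continuous $G$ with $G_-\le G\le G_+$. Multiply $G-2$ by a compactly supported cutoff function equal to $1$ on the $z$-projection of $\mathcal K$. This preserves both inequalities and makes $G$ uniformly continuous.

Let $\bar y\in A$. The trajectory of Lemma 6.2 ends in the target, because $\bar s+2\ge G_+(z^*(\bar y))$. Hence $T(\bar y)\le2$. Suppose that a trajectory from $\bar y$ reached a point $(s,m,z)$ of the target before time $2$. Then $s\ge2$, and $X_1=\partial_s$ in this region. Continuing with $u=(1,0)$ would give $G_-(z)>s\ge G(z)$, which is false. Thus $T=2$ on $A$.

The control $u=(1,0)$ gives $s'\ge1/2$, so $T$ is finite and locally bounded. Suppose that a control steers $x$ to the target in time $t_1\le T(x)+1$. By Gronwall's inequality, the same control steers a nearby point $\tilde x$ to within $\delta:=C\|x-\tilde x\|$ of the same endpoint, with $C$ locally uniform. If $\delta<1/2$, the control $(1,0)$ then reaches the target in additional time at most $\delta+\omega_G(\delta)$, where $\omega_G$ is the modulus of continuity of $G$. Exchanging $x$ and $\tilde x$ shows that $T$ is continuous. □

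**COROLLARY 6.4.** *The function $T$ in Theorem 6.1 has the following properties.*

*(i) The volume $|\{y\in[0,1]^6;\,T(y)\le c\}|$ jumps by more than $1-\varepsilon$ at $c=2$.*

*(ii) For each $u\in U$, the derivative of $T$ along $u_1X_1+u_2X_2$ exists and is zero almost everywhere on $A$. At almost every point of $A$, $T$ is not differentiable along the system.*

*(iii) If $U=[-1,1]^2$, then $T$ is a continuous viscosity solution of*
$$|X_1T|+|X_2T|=1\qquad\text{in }\{s<G(z)\},$$
*and its distributional derivatives $X_1T,X_2T$ are bounded functions. Nevertheless $|X_1T|+|X_2T|=0$ almost everywhere on $A$.*

**PROOF.** Statement (i) is immediate.

For (ii), the function $T(x(t))+t$ is nondecreasing along the integral curves of $u_1X_1+u_2X_2$. By the theorems of Lebesgue and Fubini, the derivative of $T$ along these curves exists almost everywhere. It vanishes at the zeros of the field. It also vanishes at the points of $A$ where it exists and which are density points of $A$ on their own curve. So it vanishes almost everywhere on $A$. Applying this to $u=(1,0)$ and $u=(1,1)$, we see that at almost every $y\in A$ a derivative $p$ along the system would annihilate $X_1(y)$ and $X_2(y)$. It would then satisfy $H(y,p)=1$, contrary to Theorem 4.1(i).

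For (iii), a continuous minimum time function is a viscosity solution of its HJB equation [1, Chapter IV]. Since $\pm X_1$ and $\pm X_2$ are admissible, the difference quotients of $T$ along these fields are bounded by $1$. They converge almost everywhere, so their limits are the distributional derivatives. These vanish almost everywhere on $A$ by (ii). □

**REMARK 6.5.** The example satisfies Hypothesis 2.1 with $\rho=1$ and $O=\{s<G(z)\}$. Hence the additional assumptions in Theorem 4.1(ii),(iii) and Corollary 4.2 cannot be dropped. In particular, "Hölder continuous" cannot be weakened to "continuous", nor "analytic" to "$C^\infty$". The construction uses a target whose boundary is merely continuous. It also uses a control set in which $u_2$ can vary while $u_1=1$. It does not decide whether the same failure can occur for a one-point target, or for the constraint $u_1^2+u_2^2\le1$.
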